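\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Log}{Log}

\title{A Short Regret Analysis of Thompson Sampling\\ with Fractional Posteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\alpha$-TS algorithm is Thompson sampling with the likelihood raised to a power $\alpha\in(0,1)$. Jaiswal, Pati, Bhattacharya and Mallick obtained logarithmic instance-dependent and $\mathcal O(\sqrt{KT\log K})$ instance-independent regret bounds for it under general priors. Their proof combines a posterior concentration theorem at stopping times with a finite-sample Bernstein--von Mises theorem. We give a short, self-contained proof that uses neither. One application each of the Cauchy--Schwarz and H\"older inequalities bounds the expected posterior odds of a one-sided error at every sample size, and this estimate controls both the optimal and the suboptimal arms. We recover all three of their regret bounds from a subset of their hypotheses, with a smaller coefficient on the logarithm.
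\end{abstract}

\section{Introduction}

In a stochastic multi-armed bandit, a learner repeatedly chooses one of $K$ reward distributions and tries to earn nearly as much as the best of them would pay. Thompson sampling (TS) draws a mean for each arm from its posterior and plays the largest draw \citep{T33}. The rule makes sense for any prior, but most frequentist analyses need a formula for the posterior. \citet{JPBM}, henceforth JPBM, removed this need for $\alpha$-TS, the version of TS that uses a fractional posterior.

The difficult event is that unlucky early rewards make the best arm look bad. If a posterior draw for that arm is nearly as large as its true mean with probability $p$, the cost of recovery is governed by the odds $(1-p)/p$. These odds must have bounded expectation even for small samples, so one cannot discard a rare event on which $p$ is tiny. JPBM bound $p$ from below by a Gaussian tail, using the finite-sample Bernstein--von Mises (BvM) theory of \citet{S12} and \citet{PS15}. They then expand the odds in a geometric series and sum over a sequence of exceptional events. Large samples need a separate concentration theorem.

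\textbf{Our contributions:} We bound the odds directly. The normalizing constant of the posterior cancels from them, which leaves a ratio of two integrals of $L_n^\alpha$, where $L_n$ is the likelihood ratio of $n$ observations against the truth. We restrict the denominator to an interval of length about $n^{-1/2}$ on \emph{one side} of the true parameter. Cauchy--Schwarz moves this integral to the numerator, and H\"older's inequality gives
\[
\E\big[L_n(\theta)^\alpha L_n(\vartheta)^{-\alpha}\big]
\le \big(\E L_n(\theta)^\alpha\big)^{1/2}
\big(\E L_n(\vartheta)^{-2\alpha/(1-\alpha)}\big)^{(1-\alpha)/2}.
\]
The first factor decays at a rate given by a R\'enyi divergence. The second is bounded because $\vartheta$ lies in the short interval. The resulting estimate holds for all $n\ge1$ and replaces the BvM theorem, the geometric series and the concentration theorem. Since it is needed only at deterministic sample sizes, optional stopping also disappears. The proof invokes no result from the literature on bandits or posterior asymptotics.

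Section~\ref{sec:setup} describes the problem and earlier work. Section~\ref{sec:bounds} states the assumptions, the regret bounds and the lemmas behind them. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:end} discusses extensions. Complete proofs are in Appendix~\ref{app:proofs}.

\section{Problem setup}\label{sec:setup}

Let $\{p(\cdot|\theta):\theta\in\Theta\}$ be a family of reward densities with respect to a common measure. We take $\Theta\subseteq\R$ open and the mean reward $\mu(\theta)$ strictly increasing. This is the setting of JPBM: their notation allows vector parameters, but they take the mean to be strictly increasing in their Section~2.1 and the parameter to be scalar in the proof of their Lemma~8. Section~\ref{sec:end} treats vector parameters. The R\'enyi divergence of order $\beta$ is
\[
D_\beta(\theta,\vartheta)=\frac1{\beta-1}\log\int p(x|\theta)^\beta p(x|\vartheta)^{1-\beta}\,dx .
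\]
We write $\Log x=\max\{\log x,1\}$ and $\log^+x=\max\{\log x,0\}$.

There are $K\ge2$ arms. Arm $k$ has true parameter $\theta_{0,k}$ and mean $\mu_{0,k}=\mu(\theta_{0,k})$. Its successive rewards $x_{k,1},x_{k,2},\dots$ are i.i.d.\ with density $p(\cdot|\theta_{0,k})$, independently across arms. There is a unique best arm $i^*$, and $\Delta_k=\mu_{0,i^*}-\mu_{0,k}$. As in JPBM, the first $n_0\ge1$ rewards of each arm are revealed as a warm-up. Let $i_t$ be the arm played in round $t\geq 1$, and let $n_k(t)$ count the plays of arm $k$ in rounds $1,\dots,t$. Then
\[
\E[\Reg(T)]=\E\sum_{t=1}^T(\mu_{0,i^*}-\mu_{0,i_t})=\sum_{k\ne i^*}\Delta_k\,\E[n_k(T)].
\]

\subsection{$\alpha$-Thompson Sampling}

Fix $\alpha\in(0,1)$ and a prior $\Pi_k$ for each arm. The $\alpha$-posterior of arm $k$ after its first $n$ rewards is
\[
\Pi_{k,n}(S)=\frac{\int_S L_{k,n}^\alpha\,d\Pi_k}{\int_\Theta L_{k,n}^\alpha\,d\Pi_k},
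\qquad
L_{k,n}(\theta)=\prod_{i=1}^n\frac{p(x_{k,i}|\theta)}{p(x_{k,i}|\theta_{0,k})}.
\]
In round $t$, $\alpha$-TS draws $\theta_k^t\sim\Pi_{k,\,n_0+n_k(t-1)}$ independently for all $k$ and plays the arm with the largest $\mu_k^t=\mu(\theta_k^t)$. Each arm is thus played with its $\alpha$-posterior probability of being best.

\subsection{Related Works}

\citet{AG13} reduced the regret of TS to expected posterior odds, which they bounded for Beta and Gaussian posteriors. Our Lemma~\ref{lem:count} is their reduction in the form given by \citet[Theorem~36.2]{LS20}, with the threshold $1/T$ left free. We claim no novelty for it, or for the usual passage from instance-dependent to instance-independent bounds.

Other analyses treat Jeffreys priors \citep{KKM13}, discrete priors \citep{GMM14,LL16} and log-concave models \citep{M20}. The arguments for discrete priors also work directly with likelihood ratios. The general framework of \citet{BSH23} takes upper and lower bounds on sampling probabilities as inputs. With Gaussian likelihoods, inflating the variance is known to keep the relevant odds integrable; see \citet{J21} and, for a profile-likelihood algorithm, \citet{W26}. The closest work to ours is JPBM. Its sequel on generalized linear bandits \citep{JPBM26} again relies on the finite-sample BvM theorem.

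Two further ingredients come from Bayesian asymptotics. Controlling the numerator of a fractional posterior through $\E L_n^\alpha$ goes back to \citet{WH01} and \citet{Z06}; see also \citet{BPY19}. Restricting the denominator to a small neighborhood and applying convexity is standard \citep{GGV00}. \citet{ZG20} and JPBM combine this step with negative moments of $L_n$ to bound the denominator outside an exceptional event. Our addition is to make the neighborhood one-sided and to keep numerator and denominator under one expectation, so that no exceptional event arises.

\section{Regret Bounds}\label{sec:bounds}

The first assumption, which is Assumption~3.2 of JPBM, says that models with different means can be told apart.\footnote{We normalize $D$ as in their proof of Lemma~5, where their constant $C(\alpha)$ is derived. Their displayed assumption has $D$ where that proof has $D^{-1/2}$. Under the displayed version, use $D^{-2}$ for our $D$ and the first choice in \eqref{eq:r0}. This changes $C(\alpha)$ by a constant factor, which their bounds absorb into $r_0$.}

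\begin{assumption}[R\'enyi divergence]\label{ass:renyi}
There is $D>0$ such that $D_\alpha(\theta,\vartheta)\ge\frac{D\alpha}{2}(\mu(\theta)-\mu(\vartheta))^2$ for all $\theta,\vartheta\in\Theta$.
\end{assumption}

We keep their constants
\[
C(\alpha)=\frac{D(1-\alpha)\min(2\alpha,1-\alpha)}{16},\qquad \delta_k=\frac{\Delta_k}{3}.
\]
The next two assumptions are made for each arm, whose index we omit. Let $I>0$ be the Fisher information at $\theta_0$. For a reward $x\sim p(\cdot|\theta_0)$, put
\[
u(\theta)=\sqrt I\,|\theta-\theta_0|,\qquad
\KL(\theta)=-\E\log L_1(\theta),\qquad
\zeta(\theta)=\log p(x|\theta)-\E\log p(x|\theta).
\]

\begin{assumption}[Local regularity]\label{ass:local}
There are $u_0,\delta^*,\nu,g>0$ such that, on $\{\theta\in\Theta:u(\theta)\le u_0\}$, the function $\zeta$ is differentiable and
\begin{enumerate}
\item[(i)] $|2\KL(\theta)-u(\theta)^2|\le\delta^*u(\theta)^3$;
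\item[(ii)] $\log\E\exp\{m\,\zeta'(\theta)/\sqrt I\}\le\nu^2m^2/2$ for $|m|\le g$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Prior]\label{ass:prior}
The prior has a continuous density $\pi$ with $0<\pi\le M$ on $\Theta$.
\end{assumption}

Assumption~\ref{ass:local} keeps two of the five conditions in their Assumption~3.4, namely $(\ell_0)$ and $(e\mathtt u)$, the latter at one radius only. Assumption~\ref{ass:prior} is their Assumption~3.5. JPBM also require the following condition, their Assumption~3.3. For us it is optional and affects only a constant.

\begin{assumption}[Prior thickness; optional]\label{ass:thick}
There is $\kappa>0$ such that, for all $k\ne i^*$ and integers $j\ge1$,
\[
\frac{\Pi_k\big\{\theta:\ j\le 2D_\alpha(\theta,\theta_{0,k})/(D\alpha\delta_k^2)\le j+1\big\}}
{\Pi_k\big\{\theta:\ D_2(\theta_{0,k},\theta)\le C(\alpha)\delta_k^2\big\}}\le\kappa(j+1).
\]
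\end{assumption}

\subsection{Main Results}

Lemma~\ref{lem:local} below attaches to each arm a finite constant $r_k$, given explicitly in \eqref{eq:r}. It depends only on $\alpha$, $D$, $M$, and the model and prior near $\theta_{0,k}$. Set
\begin{equation}\label{eq:r0}
r_0=1+r_{i^*}+\log^+\Lambda,\qquad\text{where}\quad
\Lambda=\begin{cases}\max_{k\ne i^*}r_k&\text{in general},\\ 3\kappa&\text{under Assumption~\ref{ass:thick}}.\end{cases}
\end{equation}
Neither formula involves $T$, $n_0$ or the gaps. JPBM assume $\kappa\le(1-e^{-4})^2/48$, so under their hypotheses $r_0=1+r_{i^*}$ depends on the optimal arm alone.

\begin{theorem}\label{thm:main}
Let $\alpha\in(0,1)$, $n_0\ge1$ and $T\ge1$. Under Assumptions~\ref{ass:renyi}--\ref{ass:prior}, every $k\ne i^*$ satisfies
\begin{equation}\label{eq:arm}
\Delta_k\,\E[n_k(T)]\le\frac{9}{C(\alpha)\Delta_k}\left(\Log\frac{TC(\alpha)\Delta_k^2}{9}+r_0+1\right).
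\end{equation}
In particular, with $A=\{k:\Delta_k>e\sqrt{K\log K}/\sqrt{TC(\alpha)}\}$,
\begin{equation}\label{eq:JPBM}
\E[\Reg(T)]\le\sum_{k\in A}\left(\frac{9(r_0+1)\Log(TC(\alpha)\Delta_k^2/9)}{C(\alpha)\Delta_k}+r_0\Delta_k+\frac{27}{2C(\alpha)\Delta_k}\right)+\sum_{k\notin A}\Delta_kT .
\end{equation}
\end{theorem}

Display \eqref{eq:JPBM} is the main bound of JPBM, their Theorem~2. Display \eqref{eq:arm} is sharper, since $r_0$ does not multiply the logarithm. Their Theorems~3 and~4 follow as well.

\begin{theorem}\label{thm:indep}
Under the hypotheses of Theorem~\ref{thm:main},
\[
\E[\Reg(T)]\le(13r_0+45)\sqrt{\frac{KT\log K}{C(\alpha)}}.
\]
\end{theorem}

\begin{theorem}\label{thm:log}
Under the hypotheses of Theorem~\ref{thm:main},
\[
\E[\Reg(T)]\le\sum_{k\ne i^*}\Delta_k\left(\frac{9(r_0+1)\log T}{C(\alpha)\Delta_k^2}+\frac{2r_0+3}{2}\right).
\]
\end{theorem}

Our $r_0$ is not the same number as theirs, which is defined implicitly through the BvM theorem. It has the same role: an unoptimized constant that depends on $\alpha$, the model and the prior. Their version of Theorem~\ref{thm:indep} hides $r_0$ in the $\mathcal O$ notation and has an additional term of order $K$. We need neither their upper bound on $\kappa$ nor their requirement that the deviation constant of the score be below $\sqrt2$.

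\subsection{Proof outline}

Fix an arm and omit its index. Put $H(\theta)=(1-\alpha)D_\alpha(\theta,\theta_0)$ and $s=2\alpha/(1-\alpha)$. Independence of the rewards, Assumption~\ref{ass:renyi} and the inequality $C(\alpha)\le D\alpha(1-\alpha)/8$ give
\begin{equation}\label{eq:basic}
\E L_n(\theta)\le1,\qquad \E L_n(\theta)^\alpha=e^{-nH(\theta)},\qquad H(\theta)\ge4C(\alpha)(\mu(\theta)-\mu_0)^2 .
\end{equation}
The first lemma supplies a short interval on each side of $\theta_0$. Its second inequality compares two quantities of order $n^{-1/2}$.

\begin{lemma}[One-sided neighborhoods]\label{lem:local}
Under Assumptions~\ref{ass:renyi}--\ref{ass:prior}, there is $r<\infty$ such that for every $n\ge1$ there are sets $B_n^+\subseteq\{\mu\ge\mu_0\}$ and $B_n^-\subseteq\{\mu\le\mu_0\}$ of positive prior mass with
\[
\sup_{\vartheta\in B_n^\pm}\E L_n(\vartheta)^{-s}\le e,
\qquad
2\int_\Theta e^{-nH/4}\,d\Pi\le r\,\Pi(B_n^\pm).
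\]
\end{lemma}

The calculation described in the introduction then gives the central estimate.

\begin{lemma}[Expected posterior odds]\label{lem:odds}
Under the same assumptions, let $\delta>0$, and let $F$ be a measurable subset either of $\{\mu\le\mu_0-\delta\}$ or of $\{\mu\ge\mu_0+\delta\}$. For every $n\ge1$,
\[
\E\left[\frac{\Pi_n(F)}{\Pi_n(F^c)}\right]\le r\,e^{-nC(\alpha)\delta^2}.
\]
\end{lemma}

The standard reduction connects this estimate to the algorithm.

\begin{lemma}[Pull counts]\label{lem:count}
Fix $k\ne i^*$ and $y=\mu_{0,i^*}-\delta_k$. Let $R_n=\Pi_{i^*,n}(\mu\le y)/\Pi_{i^*,n}(\mu>y)$ and $G_n=\Pi_{k,n}(\mu>y)$. For every $\eps>0$,
\[
\E[n_k(T)]\le T\eps+\sum_{n\ge1}\E R_n+\sum_{n\ge1}\P(G_n>\eps).
\]
\end{lemma}

Applying Lemma~\ref{lem:odds} to arm $i^*$ in the first sum and to arm $k$ in the second yields
\begin{equation}\label{eq:master}
\E[n_k(T)]\le T\eps+\frac{\Log(1/\eps)+r_0}{C(\alpha)\delta_k^2}\qquad\text{for all }\eps>0 .
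\end{equation}
The three theorems follow from \eqref{eq:master} by choosing $\eps$.

\section{Examples}\label{sec:ex}

Our hypotheses are among those of JPBM, so every model that satisfies theirs is covered. Two cases can be checked at once.

\textbf{Exponential families.} Let $p(x|\theta)=h(x)e^{x\theta-\psi(\theta)}$ on an open interval where $0<c_1\le\psi''\le c_2$. Strong convexity gives $D_\alpha(\theta,\vartheta)\ge\alpha c_1(\theta-\vartheta)^2/2$, and $\mu=\psi'$ is $c_2$-Lipschitz. Hence Assumption~\ref{ass:renyi} holds with $D=c_1/c_2^2$. Assumption~\ref{ass:local}(i) is Taylor's theorem for $\psi$. Part (ii) holds because $\zeta'(\theta)=x-\mu_0$ is centered and has a finite moment generating function near zero. The theorems therefore apply with any positive, continuous and bounded prior density.

\textbf{Gaussian rewards.} For $N(\theta,1)$ rewards and $\Theta=\R$, we have $D=I=\nu=1$, and \eqref{eq:r} gives
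\[
r_k\le\frac{c(\alpha)(1+M)}{\min_{|\theta-\theta_{0,k}|\le1}\pi_k(\theta)},
\]
where $c(\alpha)$ depends only on $\alpha$. For a common prior, $r_0$ is thus bounded uniformly over all instances with means in a fixed bounded set, however small the gaps.

Removing the restriction on $\kappa$ matters here. As $\delta_k\to0$ with $\theta_{0,k}$ fixed, the ratio in Assumption~\ref{ass:thick} for $j=1$ tends to $(\sqrt2-1)/\sqrt{C(\alpha)}>1.6$. Small gaps therefore force $\kappa>0.8$, whereas $(1-e^{-4})^2/48<0.021$. \citet{JPBM26} also remark that the earlier thickness assumption fails for small gaps.

\section{Concluding remarks and open problems}\label{sec:end}

The dimension of $\Theta$ and the monotonicity of $\mu$ enter only in Lemma~\ref{lem:local}. For $\Theta\subseteq\R^d$, put $u(\theta)=\|I^{1/2}(\theta-\theta_0)\|$ and require Assumption~\ref{ass:local}(ii) in every direction. In place of monotonicity, suppose that $\mu$ is differentiable at $\theta_0$ with nonzero gradient, and that $H$ is bounded away from zero outside each neighborhood of $\theta_0$. The sets in \eqref{eq:B} then have prior mass at least a constant times $n^{-d/2}$, and the integral in \eqref{eq:laplace} is $\mathcal O(n^{-d/2})$. So Lemma~\ref{lem:local} holds with a different $r$, and the three theorems follow unchanged.

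The argument does not cover $\alpha=1$, where $s$ is infinite. This reflects a real change in the odds. With Gaussian rewards, a flat prior and $\alpha=1$, the variable $\Pi_n(\mu>\mu_0)$ is uniform on $(0,1)$, so the expected odds diverge as $\delta\to0$. It would be interesting to find an equally short treatment of standard TS that allows a logarithmic loss when $n\delta^2$ is small.

\begin{thebibliography}{99}

\bibitem[Agrawal and Goyal(2013)]{AG13}
S.~Agrawal and N.~Goyal. Further optimal regret bounds for Thompson sampling. In \emph{AISTATS}, 2013. arXiv:1209.3353.

\bibitem[Baudry et~al.(2023)]{BSH23}
D.~Baudry, K.~Suzuki and J.~Honda. A general recipe for the analysis of randomized multi-armed bandit algorithms. arXiv:2303.06058, 2023.

\bibitem[Bhattacharya et~al.(2019)]{BPY19}
A.~Bhattacharya, D.~Pati and Y.~Yang. Bayesian fractional posteriors. \emph{Annals of Statistics}, 47, 2019.

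\bibitem[Ghosal et~al.(2000)]{GGV00}
S.~Ghosal, J.~K. Ghosh and A.~W. van der Vaart. Convergence rates of posterior distributions. \emph{Annals of Statistics}, 28, 2000.

\bibitem[Gopalan et~al.(2014)]{GMM14}
A.~Gopalan, S.~Mannor and Y.~Mansour. Thompson sampling for complex online problems. In \emph{ICML}, 2014. arXiv:1311.0466.

\bibitem[Jaiswal et~al.(2023)]{JPBM}
P.~Jaiswal, D.~Pati, A.~Bhattacharya and B.~K. Mallick. Generalized regret analysis of Thompson sampling using fractional posteriors. arXiv:2309.06349, 2023. Numbering refers to the version current in January 2027.

\bibitem[Jaiswal et~al.(2026)]{JPBM26}
P.~Jaiswal, D.~Pati, A.~Bhattacharya and B.~K. Mallick. Posterior tempering explains variance inflation in linear and generalized linear Thompson sampling. arXiv:2609.01999, 2026.

\bibitem[Jin et~al.(2021)]{J21}
T.~Jin, P.~Xu, J.~Shi, X.~Xiao and Q.~Gu. MOTS: Minimax optimal Thompson sampling. In \emph{ICML}, 2021.

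\bibitem[Korda et~al.(2013)]{KKM13}
N.~Korda, E.~Kaufmann and R.~Munos. Thompson sampling for 1-dimensional exponential family bandits. In \emph{NeurIPS}, 2013.

\bibitem[Lattimore and Szepesv\'ari(2020)]{LS20}
T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem[Liu and Li(2016)]{LL16}
C.-Y. Liu and L.~Li. On the prior sensitivity of Thompson sampling. In \emph{ALT}, 2016. arXiv:1506.03378.

\bibitem[Mazumdar et~al.(2020)]{M20}
E.~Mazumdar, A.~Pacchiano, Y.~Ma, M.~Jordan and P.~Bartlett. On approximate Thompson sampling with Langevin algorithms. In \emph{ICML}, 2020.

\bibitem[Panov and Spokoiny(2015)]{PS15}
M.~Panov and V.~Spokoiny. Finite sample Bernstein--von Mises theorem for semiparametric problems. \emph{Bayesian Analysis}, 10, 2015.

\bibitem[Spokoiny(2012)]{S12}
V.~Spokoiny. Parametric estimation. Finite sample theory. \emph{Annals of Statistics}, 40, 2012.

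\bibitem[Thompson(1933)]{T33}
W.~R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. \emph{Biometrika}, 25, 1933.

\bibitem[Walker and Hjort(2001)]{WH01}
S.~Walker and N.~L. Hjort. On Bayesian consistency. \emph{Journal of the Royal Statistical Society, Series B}, 63, 2001.

\bibitem[Wang(2026)]{W26}
K.~Wang. MINTS: Minimalist Thompson sampling. arXiv:2606.01655, 2026.

\bibitem[Zhang and Gao(2020)]{ZG20}
F.~Zhang and C.~Gao. Convergence rates of variational posterior distributions. \emph{Annals of Statistics}, 48, 2020.

\bibitem[Zhang(2006)]{Z06}
T.~Zhang. From $\epsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. \emph{Annals of Statistics}, 34, 2006.

\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}

Throughout, $C$ stands for $C(\alpha)$.

\begin{proof}[Proof of Lemma~\ref{lem:local}]
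Choose $0<\rho\le\min(u_0,1)$ so small that the closed interval $J=\{\theta\in\R:u(\theta)\le\rho\}$ lies in $\Theta$ and
\[
\delta^*\rho\le1/2,\qquad s\rho\le g,\qquad (s+\nu^2s^2/2)\rho^2\le1 .
\]
Let $\theta\in J$ and $u=u(\theta)$. Assumption~\ref{ass:local}(i) gives $u^2/4\le\KL(\theta)\le u^2$. By (ii), $\zeta'$ is almost surely integrable on $J$, so
\[
\log L_1(\theta)=-\KL(\theta)+\int_0^1(\theta-\theta_0)\,\zeta'\big(\theta_0+v(\theta-\theta_0)\big)\,dv .
\]
Jensen's inequality in $v$, followed by (ii) with $m=a\sqrt I(\theta-\theta_0)$, shows that
\begin{equation}\label{eq:mgf}
\log\E L_1(\theta)^a\le-a\,\KL(\theta)+\nu^2a^2u^2/2\qquad(|a|\le s).
\end{equation}

Taking $a=-s$ gives $\log\E L_n(\theta)^{-s}\le nu^2/\rho^2$. The first claim therefore holds for
\begin{equation}\label{eq:B}
B_n^\pm=\big\{\theta:\ u(\theta)\le\rho/\sqrt n,\ \ \pm(\mu(\theta)-\mu_0)\ge0\big\}.
\end{equation}
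Since $\mu$ is strictly increasing, these are subintervals of $J$ of length $\rho/\sqrt{nI}$. Each has prior mass at least $(\min_J\pi)\rho/\sqrt{nI}>0$.

Taking $a=\lambda:=\min\{\alpha,1/(4\nu^2)\}$ in \eqref{eq:mgf} gives $\log\E L_1(\theta)^\lambda\le-\lambda u^2/8$. By H\"older's inequality and $\E L_1\le1$, we have $\E L_1^\alpha\le(\E L_1^\lambda)^{(1-\alpha)/(1-\lambda)}$. Hence $H\ge(1-\alpha)\lambda u^2/8$ on $J$. Off $J$, monotonicity and \eqref{eq:basic} give $H\ge4C\eta^2$, where $\eta>0$ is the smaller of the values of $|\mu-\mu_0|$ at the endpoints of $J$. A Gaussian integral, with $\sqrt{32\pi}<11$ and $e^{-z}\le z^{-1/2}$, now yields
\begin{equation}\label{eq:laplace}
\int_\Theta e^{-nH/4}d\Pi\le M\int_\R e^{-n(1-\alpha)\lambda Iz^2/32}dz+e^{-nC\eta^2}
\le\frac1{\sqrt n}\left(\frac{11M}{\sqrt{(1-\alpha)\lambda I}}+\frac1{\eta\sqrt C}\right).
\end{equation}
The second claim follows with
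\begin{equation}\label{eq:r}
r=\frac{2}{\rho\,\min_J\pi}\left(\frac{11M}{\sqrt{(1-\alpha)\lambda}}+\frac{\sqrt I}{\eta\sqrt C}\right).
\end{equation}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:odds}]
For any set $B$ of positive prior mass, Cauchy--Schwarz gives $\Pi(B)^2\le\int_BL_n^\alpha\,d\Pi\int_BL_n^{-\alpha}\,d\Pi$ whenever the last integral is finite. Thus
\begin{equation}\label{eq:UV}
\frac{\Pi_n(F)}{\Pi_n(B)}\le UV,\qquad
U=\frac1{\Pi(B)}\int_FL_n^\alpha\,d\Pi,\qquad
V=\frac1{\Pi(B)}\int_BL_n^{-\alpha}\,d\Pi .
\end{equation}
Take $B=B_n^+$ if $F\subseteq\{\mu\le\mu_0-\delta\}$, and $B=B_n^-$ otherwise. Then $B\subseteq F^c$, and $V<\infty$ almost surely by Lemma~\ref{lem:local}, since $\alpha\le s$. For $\theta\in F$ and $\vartheta\in B$, apply H\"older's inequality with weights $\frac12,\frac\alpha2,\frac{1-\alpha}2$. By \eqref{eq:basic} and Lemma~\ref{lem:local},
\[
\E\big[L_n(\theta)^\alpha L_n(\vartheta)^{-\alpha}\big]
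\le\big(\E L_n(\theta)^\alpha\big)^{\frac12}\big(\E L_n(\theta)\big)^{\frac\alpha2}\big(\E L_n(\vartheta)^{-s}\big)^{\frac{1-\alpha}2}
\le2e^{-nH(\theta)/2}.
\]
Integrate over $F\times B$ and use $H/4\ge C\delta^2$ on $F$:
\[
\E\left[\frac{\Pi_n(F)}{\Pi_n(F^c)}\right]\le\E[UV]
\le e^{-nC\delta^2}\,\frac{2}{\Pi(B)}\int_\Theta e^{-nH/4}\,d\Pi\le r\,e^{-nC\delta^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
We may assume that every $R_n$ is almost surely finite. Let $\P_t$ denote probability given the history before round $t$. Let $R(t)$ and $G(t)$ be the values of $R_n$ and $G_n$ at the sample sizes that arms $i^*$ and $k$ have before that round. Both are determined by the history.

Put $q=\P_t(\mu_{i^*}^t>y)$ and $w=\P_t(\mu_j^t\le y\text{ for all }j\ne i^*)$. If arm $k$ is played with a draw of at most $y$, then all draws are at most $y$. If only arm $i^*$ draws above $y$, then it is played. Independence of the draws gives
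\[
\P_t(i_t=k,\ \mu_k^t\le y)\le(1-q)w=R(t)\,qw\le R(t)\,\P_t(i_t=i^*).
\]
Also,
\[
\P_t(i_t=k,\ \mu_k^t>y)\le\min\{G(t),\P_t(i_t=k)\}\le\eps+\Ind\{G(t)>\eps\}\,\P_t(i_t=k).
\]
Add the two bounds, take expectations and sum over $t$:
\[
\E[n_k(T)]\le T\eps+\E\sum_{t\le T:\ i_t=i^*}R(t)+\E\sum_{t\le T:\ i_t=k}\Ind\{G(t)>\eps\}.
\]
Playing an arm increases its sample size. So on every sample path, each sample size $n\ge n_0\ge1$ occurs at most once in each sum.
\end{proof}

\begin{proof}[Proof of \eqref{eq:master}]
Let $b=C\delta_k^2$ and $\ell=\Log(\Lambda/\eps)$. Lemma~\ref{lem:odds} for arm $i^*$ gives $\E R_n\le r_{i^*}e^{-nb}$. We claim that
\begin{equation}\label{eq:tail}
\P(G_n>\eps)\le\min\{1,e^{\ell-nb}\}.
\end{equation}
The set $F=\{\mu>y\}$ lies in $\{\mu\ge\mu_{0,k}+\delta_k\}$, so Lemma~\ref{lem:odds} for arm $k$ gives $\E G_n\le r_ke^{-nb}$. Markov's inequality proves \eqref{eq:tail} for the first choice of $\Lambda$ in \eqref{eq:r0}.

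For the optional choice $\Lambda=3\kappa$, we may assume $nb\ge\ell\ge1$. Use \eqref{eq:UV} for arm $k$ with $B=\{\vartheta:D_2(\theta_{0,k},\vartheta)\le b\}$. On this set $\E L_n^{-\alpha}\le(\E L_n^{-1})^\alpha\le e^{nb}$, so $\E V\le e^{nb}$ and $G_n\le UV$. By Assumption~\ref{ass:renyi}, the shells in the numerator of Assumption~\ref{ass:thick} cover $F\cap\{H<\infty\}$. On the $j$th shell $H\ge4jb$, so $\E U\le\kappa\sum_{j\ge1}(j+1)e^{-4jnb}\le3\kappa e^{-4nb}$. Markov and Cauchy--Schwarz again give \eqref{eq:tail}:
\[
\P(G_n>\eps)\le\frac{\E\sqrt{UV}}{\sqrt\eps}\le\sqrt{\frac{\E U\,\E V}{\eps}}\le e^{(\ell-3nb)/2}\le e^{\ell-nb}.
\]

Now apply Lemma~\ref{lem:count} and bound each decreasing sum by an integral over $(0,\infty)$. This gives $\E[n_k(T)]\le T\eps+(r_{i^*}+\ell+1)/b$. Since $\ell\le\Log(1/\eps)+\log^+\Lambda$, we obtain \eqref{eq:master}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
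Taking $\eps=1/(TC\delta_k^2)$ in \eqref{eq:master} gives \eqref{eq:arm}. For \eqref{eq:JPBM}, use \eqref{eq:arm} and $\Log z+r_0\le(r_0+1)\Log z$ when $k\in A$, and use $n_k(T)\le T$ otherwise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:indep}]
Let $h=\sqrt{K\log K/(CT)}$. The arms with $\Delta_k\le h$ contribute at most $Th$ in total. If $\Delta_k=zh$ with $z>1$, then $\Log(TC\Delta_k^2/9)\le2\log K+2\log z\le2\log K+z$. By \eqref{eq:arm}, such an arm contributes at most $9(2\log K+r_0+2)/(Ch)$. Since $K/(Ch)=Th/\log K$ and $9/\log2<13$, the expected regret is at most $\big(19+13(r_0+2)\big)Th$, which is the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
For $T\ge3$, take $\eps=1/T$ in \eqref{eq:master} and use $\log T+r_0\le(r_0+1)\log T$. For $T\le2$, we have $n_k(T)\le2\le(2r_0+3)/2$ because $r_0\ge1$.
\end{proof}

\end{document}
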